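# A Short Proof of the Parity Bound for Linear Programs in the HP Lattice Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the HP lattice model, a protein is a binary string, and a folding is scored by its contacts between 1's. Carr, Hart and Newman showed that their two linear programs with backbone constraints never exceed the classical parity bound on this score. We derive their theorem in a few lines from one identity at a single lattice point. The same identity and a product formula show that the two programs differ by at most twice the number of pairs of consecutive 1's, provided the string has length at least three and a nonnegativity constraint is added to the aggregated program. An example shows that this factor of two is best possible, and that the comparison originally stated with factor one is false.

## 1 Introduction

Dill's Hydrophobic-Hydrophilic (HP) model [5] represents a protein by a string $S\in\{0,1\}^n$ whose 1's are the hydrophobic residues. A *folding* lays $S$ along a self-avoiding walk in the square lattice. Two 1's form a *contact* when they are neighbors in the lattice but not in the string. The aim is to make as many contacts as possible.

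Let $\mathcal O[S]$ and $\mathcal E[S]$ count the 1's in odd and even positions. Each contact uses one 1 of each parity. An element has two lattice edges not occupied by the string, or three if it is an end. Hence no folding has more than

$$2\min\{\mathcal O[S],\mathcal E[S]\}+2 \tag{1}$$

contacts. This *parity bound* underlies the approximation algorithms of Hart and Istrail [7] and Newman [9]. The degree count also appears in [2, Fact 1].

Carr, Hart and Newman [3] introduced two linear relaxations of the folding problem, LP$_2$ and LP$_3$. Their main result is that both have value at most (1) (Lemma 5 and the last two inequalities of Lemma 7 in [3]). Other formulations are due to Chandru, Rao and Swaminathan [4] and Ahn and Park [1], and another upper bound is due to Giaquinta and Pozzi [6]. See [8] for a survey.

The only earlier proof of this result that we know is the one in [3]. It sums a constraint over the whole lattice and obtains three multiple sums, for placements, backward bonds and forward bonds. It then estimates them in turn, with a separate end correction for each bond direction. We use the same constraints, but cancel the bond variables at one lattice point before summing. This removes the three estimates, the distinction between the two directions, and the separate end corrections. What remains is the degree count above, valid for fractional solutions. The quantity we count is also from [3], which introduces it later and for another purpose, in the proof of its Lemma 6.

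**Overview** Section 2 defines the programs, and Section 3 contains the entire proof of the main result. Section 4 concerns the secondary statements in [3] that bound LP$_3$ from below. There we replace a greedy construction by a formula, identify a missing sign condition, and disprove the first inequality of Lemma 7 in [3]. The proofs for Section 4 are in the Appendix.

## 2 Linear Program Formulations

### 2.1 Notation

Let $I=\{1,\dots,n\}$, and let $H_{\mathcal O}$ and $H_{\mathcal E}$ be the sets of odd and even positions holding a 1. For $a\in I$, put $N(a)=\{a-1,a+1\}\cap I$ and $d_a=|N(a)|$. For $H\subseteq I$, the number of ends of the string in $H$ is

$$t(H)=\sum_{a\in H}(2-d_a)\le 2 .$$

Fix a finite set $V$ of lattice points in which $S$ can be folded. An *edge* is a pair of adjacent points of $V$. The parity of a point is that of its coordinate sum, and elements are placed only on points of their own parity. We write $e(a)$ for the end of edge $e$ that has the parity of $a$.

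### 2.2 Variables and Backbone Constraints

All variables lie in $[0,1]$. The variable $x_{au}$ records that element $a$ is at point $u$. For $b\in N(a)$, the variable $y_{ab}(e)=y_{ba}(e)$ records that the bond between $a$ and $b$ lies on $e$. For odd $i$ and $e=(v,w)$, our $y_{i,i\pm1}(e)$ is the variable $E^{\pm}_{ivw}$ of [3]. As in the proof there, no bond precedes element 1 or follows element $n$.

Both programs contain the following constraints, in which $a$ and $u$ have equal parity:

$$\sum_u x_{au}=1\qquad \forall a\in J, \tag{2}$$

$$\sum_{a\in J} x_{au}\le 1\qquad \forall u\in V, \tag{3}$$

$$\sum_{e\ni u} y_{ab}(e)=x_{au}\qquad \forall a\in J,\ b\in N(a),\ u\in V. \tag{4}$$

The program displayed in [3] has $J=H_{\mathcal O}\cup H_{\mathcal E}$, while the discussion of connectivity there calls for $J=I$. We allow either choice unless we say otherwise. We also allow one element to be pinned to a given point, as in [3].

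### 2.3 The Two Programs

Define the *room* of a hydrophobic element $a$ on an edge $e$ by

$$r_a(e)=x_{a,e(a)}-\sum_{b\in N(a)}y_{ab}(e).$$

In a folding, the room is 1 if $a$ sits at an end of $e$ and none of its bonds uses $e$. Otherwise it is 0.

**LP$_2$:** Maximize $\sum_e h_e$ subject to (2)–(4) and

$$h_e\le\sum_{a\in H}r_a(e)\qquad \forall e,\ H\in\{H_{\mathcal O},H_{\mathcal E}\}. \tag{5}$$

**LP$_3$:** Maximize $\sum_e\sum_{i,j}h_{ij}(e)$ subject to (2)–(4) and

$$\sum_j h_{ij}(e)\le r_i(e)\quad\forall i,e,\qquad\qquad \sum_i h_{ij}(e)\le r_j(e)\quad\forall j,e. \tag{6}$$

Here $i$ ranges over $H_{\mathcal O}$ and $j$ over $H_{\mathcal E}$, and $h_{ij}(e)=0$ whenever $|i-j|=1$. Constraints (4), (5) and (6) are (13), (14) and (15) of [3]. We use the name of a program for its optimal value as well.

## 3 The Upper Bound

**Theorem 1** *For every string $S$,*

$$\mathrm{LP}_3\ \le\ \mathrm{LP}_2\ \le\ \min_{H\in\{H_{\mathcal O},H_{\mathcal E}\}}\bigl(2|H|+t(H)\bigr)\ \le\ 2\min\{\mathcal O[S],\mathcal E[S]\}+2 .$$

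**Proof:** At a point $u$ of the parity of $a$, constraint (4) gives

$$\sum_{e\ni u}r_a(e)=(\deg u-d_a)\,x_{au}.$$

Every edge contains exactly one such point, and $\deg u\le4$. Summing over $u$ and using (2), we get

$$\sum_e r_a(e)\le 4-d_a. \tag{7}$$

For either choice of $H$, constraint (5) now yields

$$\sum_e h_e\le\sum_{a\in H}(4-d_a)=2|H|+t(H)\le 2|H|+2.$$

Finally, given a solution of LP$_3$, put $h_e=\sum_{i,j}h_{ij}(e)$. Adding the constraints (6) over each parity class gives (5), and then (3) gives $h_e\le1$. This is a solution of LP$_2$ with the same value. $\square$

The proof applies to any bipartite lattice, with 4 replaced by the maximum degree. On the cubic lattice it gives $4\min\{\mathcal O[S],\mathcal E[S]\}+2$.

## 4 Comparing the Two Programs

Let $f(S)$ count the pairs of consecutive 1's in $S$. Lemma 6 of [3] states that $\mathrm{LP}_3=\mathrm{LP}_2$ when $f(S)=0$. The first inequality of Lemma 7 there states that $\mathrm{LP}_2-f(S)\le\mathrm{LP}_3$ in general. Theorem 1 depends on neither statement.

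### 4.1 Splitting the Contact Variables

The argument in [3] distributes $h_e$ among the $h_{ij}(e)$ by filling a table greedily, with the rooms as row and column capacities. This requires each room to be nonnegative. LP$_3$ enforces that condition, but LP$_2$ enforces it only for the sums in (5). The Appendix gives a solution of LP$_2$ with a negative room.

Let LP$_2^+$ be LP$_2$ with the valid constraints $r_a(e)\ge0$ added for all hydrophobic $a$ and all $e$. For this program the table can be written down at once. We use the standard product solution of a transportation problem, making $h_{ij}(e)$ proportional to $r_i(e)r_j(e)$. Inequality (7) then bounds the cost of discarding consecutive pairs.

**Lemma 2** *If $n\ge3$ or $f(S)=0$, then $\mathrm{LP}_2^+-2f(S)\le\mathrm{LP}_3\le\mathrm{LP}_2^+$.*

For the choice of $J$ displayed in [3], the sign condition costs nothing when $f(S)=0$. This recovers Lemma 6 of [3] for those programs.

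**Lemma 3** *If $J=H_{\mathcal O}\cup H_{\mathcal E}$ and $f(S)=0$, then $\mathrm{LP}_2=\mathrm{LP}_2^+=\mathrm{LP}_3$.*

### 4.2 The Gap for Consecutive 1's

The proof of Lemma 7 in [3] charges at most one contact to each pair of consecutive 1's. A fractional solution can give such a pair nearly two.

**Lemma 4** *Let $k\ge3$ be odd and let $S=0\,1\,1\,0^{2k+8}$, so that $f(S)=1$. Let $V$ contain all points within $k+5$ steps of some odd point. Then, for either choice of $J$, and even if the middle element is pinned to that point,*

$$\mathrm{LP}_3=0\qquad\text{and}\qquad \mathrm{LP}_2\ge\mathrm{LP}_2^+\ge 2-\frac2k .$$

With $k=3$, we obtain a string of length 17 for which $\mathrm{LP}_2-f(S)\le\mathrm{LP}_3$ fails. Letting $k$ grow shows that the factor 2 in Lemma 2 cannot be lowered.

## 5 Discussion

Inequality (7) says that spreading an element over many lattice points gives it no more room than it has in a folding. Summed over a parity class, this is the parity bound. Applied to one member of each consecutive pair, it bounds the difference between LP$_2^+$ and LP$_3$.

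We have not settled Lemma 6 of [3] under the reading $J=I$. By Lemma 2, it is equivalent to the statement that $\mathrm{LP}_2=\mathrm{LP}_2^+$ whenever $f(S)=0$.

## 6 Appendix

**Proof of Lemma 2:** Constraint (6) forces all rooms to be nonnegative. Hence the last paragraph of the proof of Theorem 1 gives $\mathrm{LP}_3\le\mathrm{LP}_2^+$.

Conversely, take a solution of LP$_2^+$. On edges with $h_e=0$, put $h_{ij}(e)=0$. On the other edges, put

$$h_{ij}(e)=h_e\cdot\frac{r_i(e)}{\sum_{a\in H_{\mathcal O}}r_a(e)}\cdot\frac{r_j(e)}{\sum_{a\in H_{\mathcal E}}r_a(e)} .$$

These numbers are nonnegative and add up to $h_e$. They satisfy (6), because both denominators are at least $h_e$ by (5). If $f(S)=0$, we are done.

Otherwise, reset $h_{ij}(e)$ to zero for each of the $f(S)$ pairs with $|i-j|=1$. Since $n\ge3$, each such pair has a member $a$ with $d_a=2$. By (6) and (7), the value lost on that pair is $\sum_e h_{ij}(e)\le\sum_e r_a(e)\le2$. $\square$

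**Proof of Lemma 3:** All three values are 0 if $n=1$, so let $n\ge2$. By Lemma 2, it suffices to make the rooms of an LP$_2$ solution nonnegative without changing $x$ or $h$. Each string neighbor of a 1 is a 0, and so lies outside $J$. We may therefore work separately at each point $u$, changing the variables $y_{ab}(e)$ with $e\ni u$ and $a\in H$, where $H$ is the class of 1's with the parity of $u$.

Let $X=\sum_{a\in H}x_{au}$. If $X=0$, these variables and the corresponding rooms all vanish. Otherwise, define

$$z_e=\frac1X\sum_{a\in H}\sum_{b\in N(a)}y_{ab}(e)\qquad(e\ni u).$$

By (5), $0\le z_e\le1$. By (4), $\sum_e z_e=2-\lambda$, where $\lambda$ is the fraction of $X$ contributed by ends of the string.

The part of the unit cube with coordinate sum in $[1,2]$ has only 0-1 vertices. Indeed, two fractional coordinates can be perturbed in opposite directions, and a lone fractional coordinate can be perturbed by itself. Grouping the vertices by their sums, we can write

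$$z=\lambda z^{(1)}+(1-\lambda)z^{(2)},$$

where $z^{(d)}$ lies in the cube and has coordinate sum $d$. The weights are forced by the sum of $z$, and a term of weight zero is omitted.

For each $a\in H$ with $x_{au}>0$, replace $y_{ab}(e)$ by $x_{au}z^{(d_a)}_e/d_a$. Constraint (4) still holds, and now $r_a(e)=x_{au}(1-z_e^{(d_a)})\ge0$. The sum $\sum_{a\in H}r_a(e)=X(1-z_e)$ is unchanged, so (5) holds too. $\square$

**Proof of Lemma 4:** The only 1's are elements 2 and 3. They are consecutive, so $\mathrm{LP}_3=0$.

Translate the given odd point to $(k,0)$. For $c=0,\dots,k-1$, put $m=k+\lceil c/2\rceil$ and fold $S$ along the following straight segments:

$$\begin{aligned}
c\text{ even:}&\quad (c,-1)\to(c,2)\to(m,2)\to(m,0)\to(k,0)\to(k,-k-5),\\
c\text{ odd:}&\quad (c,2)\to(c,-1)\to(m,-1)\to(m,0)\to(k,0)\to(k,k+5).
\end{aligned}$$

Each walk is self-avoiding and reaches $(k,0)$ after exactly $k+5$ of its $2k+10$ steps. Thus it stays in $V$ and puts the middle element at $(k,0)$. Let $(x,y)$ be the average of these $k$ foldings. It satisfies (2)–(4) and has nonnegative rooms, because each folding does.

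Folding $c$ places its two 1's on $(c,0)$ and $(c,1)$, and all their bonds are vertical. Hence $r_2(e)=r_3(e)=1/k$ on each of the $2(k-1)$ horizontal edges within $\{0,\dots,k-1\}\times\{0,1\}$. Put $h_e=1/k$ on these edges and $h_e=0$ elsewhere. This is a solution of LP$_2^+$ with value $2-2/k$. $\square$

**A solution with a negative room:** Let $S=0101\,0^9$. Average the two walks that begin

$$(1,0),(0,0),(1,0),(2,0),(2,1),(1,1)$$

and

$$(-3,0),(-2,0),(-1,0),(0,0),(0,1),(1,1)$$

and then continue straight up. The average satisfies (2)–(4), even with $J=I$ and the middle element pinned. On the edge $e$ joining $(0,0)$ to $(1,0)$, we have $r_2(e)=-\frac12$ and $r_4(e)=\frac12$. All other rooms are nonnegative. Taking $h=0$ therefore gives a solution of LP$_2$ that is not a solution of LP$_2^+$.
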